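\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,float}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Fit}{Fit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Kernel Approximation Below the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive ridge leverage score sampling approximates an $n\times n$ kernel matrix $K$ to spectral error $\lambda$, with probability $1-\delta$, from $O(n\deff\log(\deff/\delta))$ kernel evaluations, where $\deff=\tr(K(K+\lambda I)^{-1})$. By refitting the core matrix of the Nystr\"om approximation, we replace $\deff$ with $d_2=\tr(K^2(K+\lambda I)^{-2})$, which is never larger and can be smaller by a factor of order $\sqrt n$. Our algorithm returns $O(d_2)$ landmarks after an expected $O(nd_2\log(d_2/\delta))$ evaluations. Earlier sublinear time methods reached $nd_2$ only up to polylogarithmic factors. We prove a matching lower bound, including the logarithm and the dependence on $\delta$, whenever $n\ge d_2\log^2(d_2/\delta)$. We also show that $d_2$ is the right parameter spectrum by spectrum: under any fixed bounds on the eigenvalues that allow two of them to be well above $\lambda$, the complexity for large $n$ is $\Theta(nd_2)$.
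\end{abstract}

\section{Introduction}

A kernel method sees its $n$ data points through a positive semidefinite (PSD) matrix $K\in\R^{n\times n}$ of inner products in a feature space. Each entry costs one kernel evaluation, and for large $n$ we can afford few of the $n^2$ entries. Regularized learning methods are insensitive to small spectral perturbations of $K$. This paper asks how many entries must be read to find $\tilde K$ with $\|K-\tilde K\|_2\le\lambda$.

\subsection{Kernel approximation}

The Nystr\"om method \cite{WS01} builds $\tilde K$ from the columns of $K$ at $s$ landmark points. Following Alaoui and Mahoney \cite{AM15}, Musco and Musco \cite{MM17} sample landmarks by ridge leverage scores. Their main theorem gives, with probability $1-\delta$,
\begin{equation}\label{eq:sandwich}
\tilde K\preceq K\preceq\tilde K+\lambda I
\end{equation}
using $s=O(\deff\log(\deff/\delta))$ landmarks, $O(ns)$ kernel evaluations and $O(ns^2)$ time. Later algorithms work in streams \cite{CLV17}, run faster for bounded kernels \cite{RCCR18}, or select landmarks by random pivoting \cite{CETW25,Epp26}. There are also worst-case lower bounds proportional to $n\deff$ for kernel ridge regression \cite{FWY19}.

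For a given matrix, however, $\deff$ can be pessimistic, because it charges linearly for every small eigenvalue. Compare
\[
\deff=\sum_i\frac{\sigma_i(K)}{\sigma_i(K)+\lambda},\qquad
d_2=\sum_i\Big(\frac{\sigma_i(K)}{\sigma_i(K)+\lambda}\Big)^2,\qquad
d_2\le\deff\le\sqrt{nd_2}.
\]
If $\sigma_i=\lambda(r/i)^\alpha$ with $1\le r\le n$ and fixed $\alpha\in(1/2,1)$, then $d_2=\Theta(r)$ while $\deff=\Theta(r^\alpha n^{1-\alpha})$.

The quantity $d_2$ already appears in work on sublinear time low-rank approximation, which is the closest to ours. In their treatments of ridge regression, Musco and Woodruff \cite{MW17} give a bound of $\tilde O(nd_2^2)$ entries, and Bakshi, Chepurko and Woodruff \cite{BCW20} improve it to $\tilde O(nd_2)$. Both bounds are for constant success probability and hide polylogarithmic factors.

\subsection{Our contributions}

We determine the complexity up to constant factors. Assume $d_2\ge2$ in this summary.

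\begin{itemize}
\item \textbf{Main result (Theorem \ref{thm:main}).} For every $K$ and $\lambda$, with probability $1-\delta$ we find $O(d_2)$ landmarks and an approximation built from them with error at most $\lambda$. The expected cost is $O(nt)$ evaluations and $O(nt^2)$ time, where $t=d_2\log(d_2/\delta)$. The algorithm is not told $d_2$.
\item \textbf{The logarithm is necessary (Theorem \ref{thm:log}).} If $n\ge d_2\log^2(d_2/\delta)$, every algorithm needs $\Omega(nd_2\log(d_2/\delta))$ expected evaluations in the worst case, whatever the form of its output.
\item \textbf{Every spectrum (Corollary \ref{cor:spectrum}).} Fix upper bounds on the eigenvalues, the first two at least $18\lambda$. For large $n$ and constant $\delta$ the logarithm disappears, and $\Theta(nd_2)$ evaluations are necessary and sufficient.
\end{itemize}
The lower bounds assume that $d_2$ exceeds a universal constant.

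\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
&Landmarks&Kernel evaluations\\\hline
Recursive RLS-Nystr\"om \cite{MM17}&$O(\deff\log(\deff/\delta))$&$O(n\deff\log(\deff/\delta))$\\
Low-rank approximation \cite{MW17}&--&$\tilde O(nd_2^2)$\\
Low-rank approximation \cite{BCW20}&--&$\tilde O(nd_2)$\\\hline
Theorem \ref{thm:main}&$O(d_2)$&$O(nd_2\log(d_2/\delta))$\\
Theorem \ref{thm:log}&any output&$\Omega(n\min\{d_2\log(d_2/\delta),\sqrt{nd_2}\})$\\
Corollary \ref{cor:spectrum} (fixed spectrum, large $n$)&$O(d_2)$&$\Theta(nd_2)$\\\hline
\end{tabular}
\caption{The cost of achieving $\|K-\tilde K\|_2\le\lambda$.}
\end{table}

The saving in evaluations over \cite{MM17} can be polynomial in $n$. The saving over \cite{BCW20} is polylogarithmic, and the lower bounds show that nothing more is available. We do not use fast matrix multiplication, which \cite{BCW20} does to lower its runtime, and we do not optimize constants.

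Our guarantee differs from that of \cite{MM17} in two ways. The cost is bounded in expectation, and the error is two-sided. The second change is unavoidable for a landmark approximation of this size (Lemma \ref{lem:barrier}). To recover \eqref{eq:sandwich} exactly, run our algorithm with error $\lambda/2$ and subtract $(\lambda/2)I$ from its output.

\subsection{Paper outline}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:basic} shows why $O(d_2)$ landmarks suffice and gives a simple algorithm for large $n$. Section \ref{sec:fast} proves the main result by controlling three norms of the residual in turn. The algorithm of \cite{MM17} makes its trace small. Row and column sampling, organized as in \cite{MW17}, then makes its Frobenius norm small. Here a leave-one-out argument removes the oversampling on one side, so we pay for only one logarithm. Finally, rejection sampling finds the heavy rows and columns of what remains and makes the spectral norm small. Section \ref{sec:lower} proves the lower bounds. The appendices contain two standard sampling bounds and an application to regression.

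\section{Preliminaries}\label{sec:prelim}

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for singular values. For symmetric $M$, the matrix $M_+$ is obtained by setting the negative eigenvalues to zero. The notation $X\approx Y$ means $\frac12Y\preceq X\preceq\frac32Y$. Arithmetic is exact, and the SVD of an $a\times b$ matrix costs $O(ab\min\{a,b\})$. Low-rank matrices are kept in factored form. Define
\begin{equation}\label{eq:Delta}
\Delta(M)=\sum_i\min\{1,\sigma_i(M)^2\}=\min_X\big(\rank X+\|M-X\|_F^2\big),
\end{equation}
where the equality is the Eckart--Young theorem. If $\Delta(M)\le k$ for an integer $k$, then $\sigma_{k+1}(M)<1$, so $\sum_{i>k}\sigma_i(M)^2\le k$.

\textbf{In the algorithms and proofs of Sections \ref{sec:basic} and \ref{sec:fast}, $K$ is rescaled so that $\lambda=11$.} Then $\Delta(K)\le144\,d_2$.

\subsection{Nystr\"om approximation}

Let the columns of $S\in\R^{n\times s}$ be multiples of standard basis vectors, and write $|S|=s$. A \emph{landmark approximation} is a matrix
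\[
\tilde K=KS\,U\,S^TK
\]
with a PSD core $U\in\R^{s\times s}$. The classical Nystr\"om approximation $K_S$ uses $U=(S^TKS)^+$ and always satisfies $0\preceq K_S\preceq K$. Other cores have been studied, for example in \cite{WZ13}. We use the fixed sample size form of the theorem we are improving as a subroutine.

\begin{fact}[{\cite{MM17}}]\label{fact:mm}
For any integer $k\ge1$ and fixed $\eta>0$, one can select $s=O(k\log2k)$ landmarks with $O(ns)$ evaluations and $O(ns^2)$ time so that, with probability $1-\eta$, $\|K-K_S\|_2\le\frac1k\sum_{i>k}\sigma_i(K)$.
\end{fact}

A better choice of landmarks alone cannot give a bound in terms of $d_2$.

\begin{lemma}\label{lem:barrier}
The matrix $K=\lambda(n^{-1/2}I+\frac4n\one\one^T)$ has $d_2\le2$, but every landmark approximation satisfying \eqref{eq:sandwich} uses more than $\sqrt n/4$ landmarks.
\end{lemma}
\begin{proof}
All eigenvalues but one equal $\lambda/\sqrt n$, so $d_2\le2$. Suppose $\tilde K\preceq K$. Given $x$, let $y=S(S^TKS)^+S^TKx$. Then $S^TKy=S^TKx$, so $x^T\tilde Kx=y^T\tilde Ky\le y^TKy=x^TK_Sx$. Hence $K-\tilde K\succeq K-K_S$. With $s$ distinct landmarks, the Schur complement $K-K_S$ equals
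$\lambda\big(n^{-1/2}I+\frac{4/n}{1+4s/\sqrt n}\one\one^T\big)$
on the other $n-s$ points. Its norm exceeds $\lambda$ when $s\le\sqrt n/4$.
\end{proof}

\section{The second-order landmark method}\label{sec:basic}

\subsection{Ridge leverage scores}

For a matrix $M$ with columns $m_j$, the ridge leverage scores \cite{AM15} are
\begin{equation}\label{eq:score}
l_j(M)=m_j^T(MM^T+I)^{-1}m_j=\min_y\big(\|y\|_2^2+\|m_j-My\|_2^2\big).
\end{equation}
They satisfy $l_j(M)\le\|m_j\|_2^2$ and $\sum_jl_j(M)\le\Delta(M)$. The method of \cite{MM17} samples by the scores of $K^{1/2}$. We are interested in the scores of $K$ itself, which sum to $O(d_2)$.

For rates $p_j\ge0$, we write $S\sim\Poi(p_j)$ when $S$ contains $N_j$ copies of the column $e_j/\sqrt{p_j}$, where the $N_j$ are independent Poisson variables with means $p_j$. Then $\E SS^T\preceq I$ and $|S|$ is Poisson. A Poisson variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The following standard bound is proved in Appendix \ref{app:sampling}.

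\begin{lemma}\label{lem:sample}
Let $k\ge\max\{1,\Delta(M)\}$, $\delta\in(0,1)$, $\beta\ge10\log(16k/\delta)$ and $p_j\ge\beta\,l_j(M)$. With probability at least $1-\delta$, the sample $S\sim\Poi(p_j)$ satisfies $MSS^TM^T+I\approx MM^T+I$.
\end{lemma}

\subsection{Selecting landmarks from a sample}

Once the Gram matrix of a sample is known, its logarithmic oversampling can be discarded. This is known from the barrier method \cite{BSS12,CNW16}. We give a short version with cubic runtime, which moves the barrier by rank-one steps as in \cite{CMP16}.

\begin{lemma}\label{lem:select}
Let $M$ have $m$ columns. Given $M^TM$, in $O(m^3)$ time one can select at most $2\sum_jl_j(M)$ columns such that the orthogonal projection $P$ onto their span satisfies $\|(I-P)M\|_2\le1$.
\end{lemma}
\begin{proof}
We keep or drop each column in order. Let $\mathcal U$ be the orthogonal complement of the kept columns, and let $X=I+MM^T-2\sum_{j\text{ dropped}}m_jm_j^T$. We maintain that $X$ is positive definite on $\mathcal U$. Let $H$ be the inverse of the compression of $X$ to $\mathcal U$, extended by zero, and set
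\[
\Psi=\#\{\text{kept columns}\}+2\sum_{j\text{ unprocessed}}m_j^THm_j.
\]
Initially $\Psi=2\sum_jl_j(M)$. At column $i$, let $r=m_i^THm_i$ and $g=\sum_{j>i}(m_j^THm_i)^2$.
\begin{itemize}
\item If $r=0$, drop the column. It is orthogonal to $\mathcal U$, so $H$ and $\Psi$ do not change.
\item If $r>0$ and $2g\ge r(1-2r)$, keep it. Then $H$ becomes $H-Hm_im_i^TH/r$, and $\Psi$ changes by $1-2r-2g/r\le0$.
\item Otherwise $r<1/2$, and we drop it. Then $X$ stays positive definite on $\mathcal U$, and $H$ becomes $H+\frac2{1-2r}Hm_im_i^TH$. So $\Psi$ changes by $-2r+\frac{4g}{1-2r}<0$.
\end{itemize}
This bounds the number kept. At the end $X$ and $I-MM^T$ define the same quadratic form on $\mathcal U$, which gives the error bound. The decisions need only $M^THM$, which starts as $M^TM(M^TM+I)^{-1}$ and undergoes at most $m$ rank-one updates.
\end{proof}

\subsection{The basic sampling algorithm}

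When $n$ is large, the landmarks and the core can both be computed from a small principal submatrix.

\begin{algorithm}[H]
\caption{\textsc{Basic second-order sampling}}\label{alg:basic}
\begin{enumerate}\itemsep0pt
\item Read the diagonal. Set $\tau=\max\{1,\tr K\}$, $\epsilon=1/\tau$ and $\beta=10\log(32\tau^2/\delta)$.
\item Draw $T\sim\Poi(\beta\tau K_{jj})$, and fail if $|T|>2\beta\tau^2$. Read $G=T^TKT$.
\item Apply Lemma \ref{lem:select} to the Gram matrix $G(G+\epsilon I)$. Let $S$ consist of the selected columns of $T$.
\item Let $G_1,G_2$ be the selected principal submatrices of $G(G+\epsilon I)$ and $G(G+\epsilon I)^2$. Return $KS$ and $U=G_1^+G_2G_1^+$.
\end{enumerate}
\end{algorithm}

\subsection{Accuracy bounds}

\begin{theorem}\label{thm:basic}
Let $\tau=\max\{1,11\tr(K)/\lambda\}$ and $m=\tau^2\log(2\tau/\delta)$. With probability at least $1-\delta$, Algorithm \ref{alg:basic} returns $s=O(d_2+1)$ landmarks and a core with $\|K-KSUS^TK\|_2\le\lambda$. It uses $n(s+1)+O(m^2)$ kernel evaluations and $O(ns+m^3)$ time.
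\end{theorem}
\begin{proof}
The costs are immediate. Write $K=BB^T$, $A=B^TB$, $\hat A=B^TTT^TB$ and $W=\hat A+\epsilon I$. Apply Lemma \ref{lem:sample} to $\sqrt\tau B^T$, together with the Poisson tail bound. With probability $1-\delta$ we have $W\approx A+\epsilon I$ and $|T|\le2\beta\tau^2$. In that case $\tr\hat A=|T|/(\beta\tau)\le2\tau$.

The matrix $M=W^{1/2}B^TT$ has $M^TM=G(G+\epsilon I)$ and $MM^T=\hat AW$. Let $\sigma_i$ and $\hat\sigma_i$ be the eigenvalues of $A$ and $\hat A$, so $\hat\sigma_i+\epsilon\le\frac32(\sigma_i+\epsilon)$. Then $\hat\sigma_i(\hat\sigma_i+\epsilon)$ is at most $9\sigma_i^2$ if $\sigma_i\ge\epsilon$, and at most $3\epsilon\hat\sigma_i$ otherwise. Hence $\Delta(M)\le9\Delta(K)+6$, and Lemma \ref{lem:select} selects $O(d_2+1)$ columns.

These columns form $V=W^{1/2}B^TS$, with $V^TV=G_1$ and $V^TWV=G_2$. If $P$ projects onto their span, then $VUV^T=PWP$. Therefore
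\[
K-KSUS^TK=BW^{-1/2}(W-PWP)W^{-1/2}B^T.
\]
Since $W^2\preceq2\hat AW+I$ and $\|(I-P)M\|_2\le1$, we have $\|(I-P)W\|_2\le\sqrt3$. So $\|W-PWP\|_2\le2\sqrt3$. Finally $\|BW^{-1/2}\|_2^2\le2$, and the error is at most $4\sqrt3<11$.
\end{proof}

\section{Efficient sampling for every kernel matrix}\label{sec:fast}

The overhead in Theorem \ref{thm:basic} grows with $\tr(K)/\lambda$, which is not bounded in terms of $d_2$ or $n$. We now remove it. Throughout, $k$ is a guess for $\Delta(K)$.

\subsection{Diagonal sampling without oversampling}

We will meet a PSD residual $R$ whose trace may be as large as $\sqrt{nk}$. Sampling its rows and columns by the diagonal, with the usual oversampling on both sides, would give a submatrix with $nk\log^2k$ entries. The next lemma shows that one side needs no oversampling. Its first step is the leave-one-out argument of Mourtada and Rosasco \cite{MR22}.

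\begin{lemma}\label{lem:loo}
Let $R$ be PSD and $T\sim\Poi(R_{jj})$. There is a matrix $Y$, depending only on $R$ and $T$, with
\[
\E\big[\|R-YT^TR\|_F^2+\|Y\|_F^2\big]\le20\,\Delta(R).
\]
\end{lemma}
The matrix $Y$ is used only in the analysis.
\begin{proof}
Write $R=BB^T$ and $A=B^TB$. For each nonzero row $b_j^T$ of $B$, let $u_j=b_j/\|b_j\|_2$. Then $\hat A=B^TTT^TB=\sum_jN_ju_ju_j^T$ has mean $A$. Set $H=(\hat A+I)^{-1}$ and $Y=BHB^TT$. We have $R-YT^TR=BHB^T$, so
\begin{equation}\label{eq:two}
\|R-YT^TR\|_F^2=\tr(AHAH),\qquad\|Y\|_F^2=\tr(AH\hat AH).
\end{equation}

Let $J=\E[H\hat AH]$ and $\bar H=\E H\succ0$. Poisson variables satisfy $\E[N_jf(N)]=R_{jj}\,\E f(N+e_j)$. Increasing $N_j$ by one replaces $Hu_j$ with $Hu_j/(1+u_j^THu_j)$, and $u_j^THu_j\le1$. Thus
\begin{equation}\label{eq:loo}
J=\sum_jR_{jj}\,\E\frac{Hu_ju_j^TH}{(1+u_j^THu_j)^2}\succeq\frac14\E[HAH].
\end{equation}
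By \eqref{eq:two} and \eqref{eq:loo}, the expectation in the lemma is at most $5\tr(AJ)$.

We bound $A^{1/2}JA^{1/2}$ in two ways. First, $H\hat AH\preceq\hat A$ gives $J\preceq A$, so $A^{1/2}JA^{1/2}\preceq A^2$. Second, $H\hat AH\preceq H$ gives $J\preceq\bar H$. Since $\E[(H-\bar H)A(H-\bar H)]\succeq0$,
\[
\bar HA\bar H\preceq\E[HAH]\preceq4J\preceq4\bar H.
\]
Hence $\|\bar H^{1/2}A^{1/2}\|_2^2\le4$, and $A^{1/2}JA^{1/2}\preceq A^{1/2}\bar HA^{1/2}\preceq4I$. Taking the trace in an eigenbasis of $A$ gives $\tr(AJ)\le\sum_i\min\{4,\sigma_i(A)^2\}\le4\Delta(R)$.
\end{proof}

\subsection{Reducing the Frobenius norm}

We need two known tools. The first is regression by leverage score sampling, proved in Appendix \ref{app:sampling}.

\begin{lemma}\label{lem:fit}
Let $Q$ have at most $k$ orthonormal columns, let $S\sim\Poi(10\log(16k/\eta)\|Q^Te_j\|_2^2)$, and define $\Fit(M,Q)=Q(S^TQ)^+S^TM$. With probability at least $1-2\eta$,
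\[
\|M-\Fit(M,Q)\|_F^2\le\frac5\eta\|(I-QQ^T)M\|_F^2.
\]
\end{lemma}

\begin{fact}[Frequent Directions \cite{GLPW16}]\label{fact:fd}
Given $G\in\R^{a\times b}$ and an integer $k\ge1$, one can compute in $O(abk)$ time a matrix $F$ with at most $2k$ rows and $\|G^TG-F^TF\|_2\le\frac1k\sum_{i>k}\sigma_i(G)^2$.
\end{fact}

\begin{lemma}\label{lem:frob}
There are a constant $c_1\ge1$ and a procedure that, given $k\le n$, uses $O(nk\log2k)$ evaluations and $O(nk^2\log^22k)$ time. It either aborts or returns a classical Nystr\"om approximation $K_0$ and a matrix $L$, both of rank $O(k\log2k)$. If $\Delta(K)\le k$, then with probability at least $0.98$ it does not abort and $R=K-K_0$ satisfies
\[
\tr R\le2\sqrt{nk},\qquad\|R-L\|_F^2\le c_1k.
\]
\end{lemma}
\begin{proof}
Let $\eta=10^{-3}$ and $k'=k/\eta$. The procedure is as follows.
\begin{enumerate}\itemsep0pt
\item Compute $K_0$ by Fact \ref{fact:mm}. Abort if the stated cost or size is exceeded, or if $\tr R>2\sqrt{nk}$.
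\item Independently draw $T_1\sim\Poi(R_{jj})$ and $T_2\sim\Poi(10\log(16k/\eta)R_{jj})$. Let $C=RT_2$, which we do not form. Read $G=T_1^TC$.
\item Apply Fact \ref{fact:fd} to $G$ with parameter $k'$. Let $Z$ be an orthonormal basis for the row span of $F$.
\item Set $\hat C^T=\Fit(C^T,Z)$. Let $Q$ be an orthonormal basis for the column span of $\hat C$, and set $L=\Fit(R,Q)$. Both fits use the dimension bound $2k'$.
\end{enumerate}
We also abort if any of the four Poisson samples has more than $1/\eta$ times its expected size.

The matrix $G$ has $O(nk\log2k)$ entries, and each fit reads $O(k\log2k)$ rows of $R$. An entry of $R$ costs one evaluation and $O(k\log2k)$ time. The remaining work is Fact \ref{fact:fd} and linear algebra on thin factors, so the cost bounds hold.

Now suppose $\Delta(K)\le k$. Since $0\preceq R\preceq K$, we have $\Delta(R)\le k$. If Fact \ref{fact:mm} succeeds, then
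\[
\tr R\le k\|R\|_2+\sum_{i>k}\sigma_i(K)\le2\sum_{i>k}\sigma_i(K)\le2\sqrt{nk}.
\]

\emph{The subspace $Z$ is good for $C$.} Let $X$ attain the minimum in \eqref{eq:Delta} for $R$. Then $\Delta(G)\le\rank X+\|T_1^T(R-X)T_2\|_F^2$, whose mean is at most $k$. So $\Delta(G)\le k'$ with probability $1-\eta$, and then Fact \ref{fact:fd} gives $\|G(I-ZZ^T)\|_2\le1$. Take $Y$ from Lemma \ref{lem:loo} for the sample $T_1$. Writing $C=(R-YT_1^TR)T_2+YG$, we get
\[
\|C(I-ZZ^T)\|_F^2\le2\|(R-YT_1^TR)T_2\|_F^2+2\|Y\|_F^2.
\]
Because $T_2$ is independent of $T_1$, the right side has mean at most $40k$. Markov's inequality and Lemma \ref{lem:fit} now give $\|C-\hat C\|_F^2=O(k)$, except with further probability $3\eta$.

\emph{The subspace $Q$ is good for $R$.} We have $l_j(R)=(R^2(R^2+I)^{-1})_{jj}\le R_{jj}$. By Lemma \ref{lem:sample}, $CC^T+I\approx R^2+I$ with probability $1-\eta$. Put $N=(CC^T+I)^{-1}R$ and $W=C^TN$. Then $R=CW+N$ and
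\[
W^TW+N^TN=R(CC^T+I)^{-1}R\preceq2R^2(R^2+I)^{-1}.
\]
So $\|W\|_2^2\le2$ and $\|N\|_F^2\le2k$, which gives
\[
\|(I-QQ^T)R\|_F\le\sqrt2\,\|C-\hat C\|_F+\sqrt{2k}=O(\sqrt k).
\]
A second use of Lemma \ref{lem:fit} gives $\|R-L\|_F^2=O(k)$. Including the aborts, the total failure probability is at most $12\eta$.
\end{proof}

\subsection{From Frobenius error to spectral error}

The residual $E=R-L$ may still have spectral norm of order $\sqrt k$. We correct it by sampling its columns and rows by their squared lengths \cite{FKV04}. We cannot afford to compute these lengths, but we can sample from them exactly. Fast length-squared sampling of PSD matrices is studied in \cite{BEMT26}. Our residual is not PSD, so we need the following variant.

\begin{lemma}\label{lem:reject}
Let $E=R-L$, where $R$ is PSD with known diagonal and $L$ is given by factors with $r$ columns. Let $\beta>0$ and $y_1,\dots,y_n\ge0$ be known. After $O(nr^2)$ preprocessing, one can draw $S\sim\Poi(\beta\|Ee_j\|_2^2+y_j)$ by reading the sampled columns of $E$ and, in expectation, at most
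$\beta(3\tr R+2\sqrt n\|E\|_F)^2$
other entries. The additional time is $O(n)$ plus a constant per entry read. The same holds for $E^T$.
\end{lemma}
\begin{proof}
Compute the SVD $L=U\Sigma V^T$ and set $a_i=R_{ii}+(U\Sigma U^T)_{ii}+(V\Sigma V^T)_{ii}$. Cauchy--Schwarz gives $E_{ij}^2\le a_ia_j$. Also
\[
\tr\Sigma=\tr(U^TRV)-\tr(U^TEV)\le\tr R+\sqrt n\|E\|_F,
\]
so $a=\sum_ia_i\le3\tr R+2\sqrt n\|E\|_F$.

Draw a Poisson number of pairs $(i,j)$ with mean $\beta a^2$, each independently with probability $a_ia_j/a^2$, using an alias table. Accept a pair with probability $E_{ij}^2/(a_ia_j)$. The numbers of acceptances of the different pairs are independent Poisson variables with means $\beta E_{ij}^2$. So column $j$ appears a Poisson number of times with mean $\beta\|Ee_j\|_2^2$. Add independent Poisson counts with means $y_j$. Reading a sampled column reveals its rate, and hence its weight in $S$. For the last claim, note that $E^T=R-L^T$.
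\end{proof}

\begin{lemma}\label{lem:spectral}
Let $C=ES_1$ and $M=[\,C\ \ E\,]$. Suppose $CC^T+I\approx EE^T+I$ and $M^TS_2S_2^TM+I\approx M^TM+I$. Then $\|E-CX\|_2\le3$ for
\begin{equation}\label{eq:X}
X=(C^TS_2S_2^TC+I)^{-1}C^TS_2S_2^TE.
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit vector $z$. The function $f(x)=\|Cx-Ez\|_2^2+\|x\|_2^2+1$ is the quadratic form of $M^TM+I$ at $(x,-z)$. Let $\hat f$ be the corresponding form of $M^TS_2S_2^TM+I$. Then $\frac12f\le\hat f\le\frac32f$, and $Xz$ minimizes $\hat f$. Therefore
\[
\|(CX-E)z\|_2^2\le f(Xz)\le3\min_xf(x)=3\big(1+z^TE^T(CC^T+I)^{-1}Ez\big)\le9.\qedhere
\]
\end{proof}

We now have an accurate approximation, but it is not PSD and it uses too many columns. The next lemma turns it into overestimates for the scores of $K$, in the form that Lemma \ref{lem:reject} can sample.

\begin{lemma}\label{lem:scores}
Suppose $\|K-\hat K\|_2\le3$. Let $K_1=(\frac12(\hat K+\hat K^T)-4I)_+$, let $\Pi$ project onto its range, and let $h$ be the number of eigenvalues of $K$ above $1$. Then $\rank K_1\le h$, $\sigma_i(K_1)\le\sigma_i(K)$ for all $i$, $\|K-K_1\|_2\le7$ and $\|K-K_1\|_F^2\le256\Delta(K)$. Moreover the numbers
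\begin{equation}\label{eq:over}
\tilde l_j=99\,\Pi_{jj}+2\|(K-K_1)e_j\|_2^2
\end{equation}
satisfy $\tilde l_j\ge l_j(K)$ and $\sum_j\tilde l_j\le611\Delta(K)$.
\end{lemma}
\begin{proof}
The symmetric part of $\hat K$ is within $3$ of $K$. Weyl's inequality gives the rank and eigenvalue claims. It also shows that the symmetric part has eigenvalues at least $-3$, so it is within $4$ of $K_1$. Thus $\|K-K_1\|_2\le7$.

Let $K^{(h)}$ be the best rank-$h$ approximation of $K$. Then $K^{(h)}-K_1$ has rank at most $2h$ and norm at most $8$. So $\|K-K_1\|_F^2\le256h+2\|K-K^{(h)}\|_F^2\le256\Delta(K)$.

Take $y=\Pi e_j$ in \eqref{eq:score}. Since $K(I-\Pi)=(K-K_1)(I-\Pi)$,
\[
l_j(K)\le\Pi_{jj}+2\|(K-K_1)e_j\|_2^2+2\cdot49\,\Pi_{jj}=\tilde l_j.
\]
The sum of the $\tilde l_j$ is at most $99h+512\Delta(K)$.
\end{proof}

\subsection{The full algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $K\in\R^{n\times n}$ be PSD, $\lambda>0$ and $\delta\in(0,1/3]$. With probability at least $1-\delta$, Algorithm \ref{alg:main} returns $s=O(d_2+1)$ landmarks and a PSD core $U$ such that $\tilde K=KSUS^TK$ satisfies
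\[
\|K-\tilde K\|_2\le\lambda\qquad\text{and}\qquad\sigma_i(\tilde K)\le\sigma_i(K)\ \text{ for all }i,
\]
and the rank of $\tilde K$ is at most the number of eigenvalues of $K$ above $\lambda/11$. In expectation the algorithm uses $O(nt)$ kernel evaluations and $O(nt^2)$ time, where $t=(d_2+1)\log((d_2+1)/\delta)$.
\end{theorem}

Below, $c_2$ is a large constant, and $c_3$ is a large constant chosen after $c_2$.

\begin{algorithm}[H]
\caption{\textsc{Second-order landmark sampling}}\label{alg:main}
For $k=1,2,4,\dots$, set $\beta=c_2\log(2k/\delta)$. If $k\beta\ge n$, read all of $K$, set $K_1=(K-4I)_+$ and $S_3=I$, and finish with Step 6. Otherwise run the following trial. Move to the next $k$ if the trial aborts, or as soon as it uses more than $c_3nk\beta$ evaluations or $c_3n(k\beta)^2$ time.
\begin{enumerate}\itemsep0pt
\item Obtain $K_0$ and $L$ from Lemma \ref{lem:frob}. Let $E=K-K_0-L$.
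\item Draw $S_1\sim\Poi(\beta\|Ee_j\|_2^2)$. Abort if $|S_1|>2c_1k\beta$. Let $C=ES_1$.
\item Draw $S_2\sim\Poi(\beta\|E^Te_j\|_2^2+\beta\|C^Te_j\|_2^2)$. Set $\hat K=K_0+L+CX$, with $X$ from \eqref{eq:X}.
\item Compute $K_1$ and $\Pi$ as in Lemma \ref{lem:scores}.
\item Draw $S_3\sim\Poi(\beta\tilde l_j)$, with $\tilde l_j$ from \eqref{eq:over}.
\item Apply Lemma \ref{lem:select} to $KS_3$, and let $S$ consist of the selected columns of $S_3$. Return $KS$ and $U=(KS)^+K_1(S^TK)^+$.
\end{enumerate}
\end{algorithm}

Steps 2, 3 and 5 use Lemma \ref{lem:reject} with $R=K-K_0$, which is always PSD. In Step 5 the low-rank matrix is $K_1-K_0$.

\begin{proof}
We show that no trial is likely to return a wrong answer, and that a trial with $k\ge\Delta(K)$ is likely to finish.

\medskip\noindent\textbf{Correctness.} Fix $k$ and condition on the output of Step 1. The resource limits can only suppress an output, so we ignore them here. Choose $c_2$ so large that each exceptional event below has probability at most $\delta/(100k)$.

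If $\|E\|_F^2>4c_1k$, the trial passes Step 2 with probability at most $e^{-\beta/2}$. So assume $\|E\|_F^2\le4c_1k$. By \eqref{eq:Delta}, $\Delta(K)\le\rank(K_0+L)+4c_1k=O(k^2)$. Each column of $C$ has squared norm $1/\beta$, so $\|[\,C\ \ E\,]\|_F^2\le6c_1k$ if the trial continues.

Squared lengths dominate scores. Hence Lemma \ref{lem:sample} applies to $E$ in Step 2 and to $[\,C\ \ E\,]^T$ in Step 3. Outside two exceptional events, Lemma \ref{lem:spectral} gives $\|K-\hat K\|_2\le3$. Then Lemmas \ref{lem:scores} and \ref{lem:sample} and the Poisson tail bound show that, outside two more exceptional events, $M=KS_3$ satisfies
\[
MM^T+I\approx K^2+I,\qquad|S_3|\le1222\,\beta\,(\Delta(K)+1).
\]
Every column $m$ of $M$ has $m^T(K^2+I)^{-1}m\le1/\beta$, so its score in $M$ is at most $2/\beta$. Lemma \ref{lem:select} therefore selects at most $4|S_3|/\beta=O(d_2+1)$ landmarks.

Let $P$ project onto the span of $KS$, so that $\tilde K=PK_1P$. From $K^2\preceq2MM^T+I$ and $\|(I-P)M\|_2\le1$ we get $\|(I-P)K\|_2\le\sqrt3$. Thus
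\[
\|K-\tilde K\|_2\le\|K-PKP\|_2+\|K-K_1\|_2\le2\sqrt3+7<11.
\]
The rank and eigenvalue claims pass from $K_1$ to $PK_1P$. If $K$ is read in full, the same argument applies with $\hat K=M=K$, and at most $2\Delta(K)$ landmarks are selected. A trial returns a wrong answer with probability at most $\delta/(20k)$, and these probabilities sum to less than $\delta$.

\medskip\noindent\textbf{Cost.} Consider a trial with $k\ge\Delta(K)$. With probability $0.98$, Step 1 gives $\tr R\le2\sqrt{nk}$ and $\|E\|_F^2\le c_1k$. Step 2 then aborts with probability at most $e^{-\beta/3}\le0.01$. Outside the exceptional events of Steps 2 and 3, we also have $\|K-K_1\|_F^2\le256k$.

Under these conditions, each use of Lemma \ref{lem:reject} inspects $O(nk\beta)$ single entries and samples $O(k\beta)$ rows or columns in expectation. By Markov's inequality, all of these counts are within a constant factor of those bounds except with probability $0.01$. An entry costs one evaluation and $O(k\beta)$ time. All other operations are on matrices or factors of size $n\times O(k\beta)$ with $k\beta<n$. So for large $c_3$ the trial finishes with probability at least $0.9$.

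Let $k_0=O(d_2+1)$ be the first power of two that is at least $\max\{1,\Delta(K)\}$. The iterations up to $k_0$ cost $O(nt)$ evaluations and $O(nt^2)$ time in total. Reading all of $K$ obeys the same bounds as a trial, since then $n\le k\beta$. The iteration with $k=2^jk_0$ is reached with probability at most $10^{-j}$, and its cost bounds are larger by a factor $O(4^j(j+1)^2)$. Summing over $j$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm may be randomized and adaptive, has unlimited computation, and may output any matrix. We write $d_0$ for a sufficiently large universal constant.

\subsection{The logarithm is necessary}

\begin{theorem}\label{thm:log}
Let $n\ge d\ge d_0$ and $\delta\in(0,1/3]$. Suppose that for every PSD $K\in\R^{n\times n}$ with $d_2\le d$, an algorithm reads at most $q$ entries in expectation and achieves $\|K-\tilde K\|_2\le\lambda$ with probability at least $1-\delta$. Then
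\[
q=\Omega\big(n\min\{d\log(d/\delta),\sqrt{nd}\}\big).
\]
\end{theorem}

The hard matrices are identities with hidden all-ones blocks, as in \cite{MW17}. A spectral guarantee forces the algorithm to find every block, and this is the source of the logarithm. We first prove a supersaturation bound of Tur\'an type.

\begin{lemma}\label{lem:indep}
Suppose a graph on $N$ vertices has $\sum_v(1+\deg v)\le\gamma N^2$, and let $b$ be a positive integer with $b\gamma\le1/16$. Then at least an $e^{-12b^2\gamma}$ fraction of its $b$-element vertex sets are independent.
\end{lemma}
\begin{proof}
Call $v$ heavy if $1+\deg v>N/(4b)$. At most $4b\gamma N\le N/4$ vertices are heavy. For $j=1,\dots,b$, choose $v_j$ uniformly from the set $W_j$ of vertices that are not heavy and are neither equal nor adjacent to an earlier choice. Always $|W_j|\ge N/2$, so $\E(1+\deg v_j)\le2\gamma N$. Hence $\E(1-|W_j|/N)\le6b\gamma$.

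The number of sequences that can arise is $\E\prod_j|W_j|$. By Jensen's inequality and $\log(1-x)\ge-2x$ on $[0,1/2]$, this is at least $N^be^{-12b^2\gamma}$. Each such sequence lists an independent set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $b=\lceil6\sqrt{n/d}\rceil$ and $m=\lfloor d/14\rfloor$, so $mb\le n/2$. Let $\mathcal F_j$ be the set of families of $j$ disjoint $b$-element subsets of $\{1,\dots,n\}$, which we call blocks. For a family $F$, let $K_F$ equal $3\lambda/b$ on the diagonal and within each block, and zero elsewhere. With at most $m$ blocks, $K_F$ is PSD and has $d_2\le m+9n/b^2\le d$. Distinct subfamilies of one family give matrices at distance $3\lambda(b-1)/b>2\lambda$, so no output is correct for two of them.

Fix the algorithm's random bits. Call $F\in\mathcal F_{m-1}$ good if the algorithm is correct on $K_F$ and reads at most $2q$ entries. On average over the bits, at least a $1/2-\delta\ge1/6$ fraction of families are good.

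For good $F$, consider the graph of queried pairs on the $N=n-(m-1)b\ge n/2$ points outside its blocks. Put $\gamma=(4q+N)/N^2$. If $b\gamma>1/16$, then $q=\Omega(n\sqrt{nd})$ and we are done. Otherwise, by Lemma \ref{lem:indep}, at least $e^{-12b^2\gamma}\binom Nb$ possible new blocks $D$ contain no queried pair of distinct points. For each of these the algorithm behaves identically on $F$ and $F\cup\{D\}$, so it errs on $F\cup\{D\}$.

The map $(F,D)\mapsto F\cup\{D\}$ is injective on these pairs. Indeed, $F$ is the only subfamily of $F\cup\{D\}$ for which the output on $F\cup\{D\}$ is correct. Also $m|\mathcal F_m|=\binom Nb|\mathcal F_{m-1}|$. Averaging over the bits, the error probability on a uniform member of $\mathcal F_m$ is at least $\frac m6e^{-12b^2\gamma}$. This is at most $\delta$, so
\[
4q+N\ge\frac{N^2}{12b^2}\log\frac m{6\delta}=\Omega(nd\log(d/\delta)).
\]
The term $N$ is negligible when $d\ge d_0$.
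\end{proof}

Letting $\delta\to0$ shows that deterministic algorithms need $\Omega(n^{3/2}d^{1/2})$ evaluations, so randomness is essential to Theorem \ref{thm:main}.

\subsection{A lower bound for every spectrum}

Given $\mu_1\ge\dots\ge\mu_m>0$, let $\mathcal K_n(\mu)$ be the set of PSD $n\times n$ matrices with rank at most $m$ and $\sigma_i(K)\le\mu_i$ for $i\le m$. Let $d(\mu)=\sum_i(\mu_i/(\mu_i+\lambda))^2$. For $n\ge m$ this is the largest value of $d_2$ on $\mathcal K_n(\mu)$.

\begin{theorem}\label{thm:spectrum}
Suppose $\mu_2\ge18\lambda$, $d(\mu)\ge d_0$ and $n\ge12m\log m$. An algorithm that achieves error $\lambda$ with probability $2/3$ on every matrix in $\mathcal K_n(\mu)$ reads $\Omega(n\,d(\mu))$ entries in expectation on one of them.
\end{theorem}

Some condition on the top of the spectrum is needed, since $\tilde K=0$ works when $\mu_1\le\lambda$. The proof splits the points into two hidden classes. It spends the smaller eigenvalues on making the kernel so sparse that about $d(\mu)$ queries per point are needed to see a nonzero entry.

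\begin{proof}
Scale so that $\lambda=1$. Let $d=d(\mu)$, $\nu_i=\min\{1,\mu_i\}$ and $\theta=d/51$.

\medskip\noindent\textbf{Grouping the eigenvalues.} Starting at index $1$, cut off consecutive intervals $I_1,I_2,\dots$ for as long as possible, each the shortest one with $|I_a|s_a\ge\theta$, where $s_a=\nu_{\max I_a}$. Set $s_0=1$. For $p<|I_a|$, the $p$-th value in $I_a$ is at most $\min\{s_{a-1},\theta/p\}$. Since $\int_0^\infty\min\{s,\theta/x\}^2dx=2\theta s$ and $\theta\ge1$, we have $\sum_{i\in I_a}\nu_i^2\le3\theta s_{a-1}$. The same bound holds for the leftover indices, viewed as one more interval. Hence
\[
d\le\sum_i\nu_i^2\le3\theta\Big(1+\sum_{a\ge1}s_a\Big),
\]
so $\sum_{a\ge1}s_a\ge16$. Keep only an initial run of intervals with $\Lambda=\sum_as_a\in[16,17]$. Let $m_a=\lfloor|I_a|/2\rfloor\ge\theta/(3s_a)$. Then $\pi=\sum_a1/m_a=O(1/d)$.

\medskip\noindent\textbf{The random matrix.} Give each point $i$ a sign $z_i$ and colors $c_{ia}\in\{1,\dots,m_a\}$, all uniform and independent. Set
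\[
K_{ij}=\frac1n\,[z_i=z_j]\sum_as_am_a\,[c_{ia}=c_{ja}],
\]
where brackets denote indicators. The diagonal is a fixed constant. Let $x_i$ be the concatenation over $a$ of the vectors $e_{z_i}\otimes\sqrt{m_a}(e_{c_{ia}}-\one/m_a)$, where $e_{\pm1}$ is the standard basis of $\R^2$. The $a$-th part lies in a fixed space of dimension $2m_a-2$. Let $D$ multiply that space by $s_a$. Then
\[
K=\frac{\Lambda}{2n}(\one\one^T+zz^T)+N,\qquad N_{ij}=\frac1nx_i^TDx_j.
\]
The $x_i$ are independent, with $\E x_ix_i^T=I/2$ and $\|x_i\|_2^2\le m$. By the matrix Chernoff bound \cite[Theorem 5.1.1]{Tro15}, $\sum_ix_ix_i^T\preceq nI$ except with probability $m(e/4)^{n/(2m)}\le0.01$.

Condition on this event. Then $\|N\|_2\le1$, so $\sigma_1(K)\le18$. Also $\sigma_{i+2}(K)\le\sigma_i(N)\le\sigma_i(D)$. If the $i$-th eigenvalue of $D$ comes from part $a$, then $i+2\le\max I_a$, so $\sigma_i(D)=s_a\le\mu_{i+2}$. Thus $K\in\mathcal K_n(\mu)$.

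\medskip\noindent\textbf{An approximation reveals the signs.} Let $\hat z\in\{\pm1\}^n$ minimize $\|\tilde K-\frac\Lambda{2n}(\one\one^T+\hat z\hat z^T)\|_2$, and let $\rho=z^T\hat z/n$. On the event above, if the algorithm succeeds then $z$ has objective value at most $2$. So
\[
n\sqrt{1-\rho^2}=\|zz^T-\hat z\hat z^T\|_2\le8n/\Lambda\le n/2.
\]
Therefore, without conditioning, $\E\rho^2\ge0.99\cdot\frac23\cdot\frac34=0.495$.

\medskip\noindent\textbf{Few queries do not.} Suppose the algorithm reads at most $q$ entries in expectation on $\mathcal K_n(\mu)$, and let $r=\lfloor1/(20\pi)\rfloor=\Omega(d)$. Let $f_i$ be the probability that it does not halt, or makes more than $r$ off-diagonal queries involving $i$. Then $\frac1n\sum_if_i\le0.01+2q/(nr)$.

Consider a second run, with the same random bits, in which all off-diagonal queries involving $i$ are answered by zero. Let $\hat z^{(i)}$ be its sign vector, or $\one$ if it does not halt. This run is independent of the sign and colors of $i$. The probability that one of its first $r$ such queries has a nonzero true answer is therefore at most $r\pi\le0.05$. So $\hat z\ne\hat z^{(i)}$ with probability at most $0.05+f_i$.

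For $j\ne i$, independence gives $\E[z_iz_j\hat z_i^{(i)}\hat z_j^{(i)}]=0$. Hence $\E[z_iz_j\hat z_i\hat z_j]\le0.1+2f_i$. Summing over $i$ and $j$,
\[
0.495\le\E\rho^2\le\frac1n+0.12+\frac{4q}{nr},
\]
which gives $q=\Omega(nd)$.
\end{proof}

\begin{corollary}\label{cor:spectrum}
Fix $\mu$ with $\mu_2\ge18\lambda$ and $d(\mu)\ge d_0$. For all sufficiently large $n$, the number of evaluations needed to achieve error $\lambda$ on $\mathcal K_n(\mu)$ with probability $2/3$ is $\Theta(n\,d(\mu))$. The implied constants are universal.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:spectrum}. For the upper bound use Theorem \ref{thm:basic} with $\delta=1/3$, stopping if more than the guaranteed $O(d(\mu))$ landmarks are selected. Its overhead is bounded independently of $n$, because $\tr K\le\sum_i\mu_i$.
\end{proof}

\begin{thebibliography}{RCCR18}\small
\bibitem[AM15]{AM15} A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS, 2015.
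\bibitem[BCW20]{BCW20} A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS, 2020. arXiv:1912.04177.
\bibitem[BEMT26]{BEMT26} R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 41(6), 2012.
\bibitem[CETW25]{CETW25} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. Comm. Pure Appl. Math., 2025.
\bibitem[CLV17]{CLV17} D. Calandriello, A. Lazaric and M. Valko. Distributed adaptive sampling for kernel matrix approximation. AISTATS, 2017.
\bibitem[CMP16]{CMP16} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX, 2016.
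\bibitem[CNW16]{CNW16} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
\bibitem[Epp26]{Epp26} E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem[FKV04]{FKV04} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 51(6), 2004.
\bibitem[FWY19]{FWY19} M. Fern\'andez, D. P. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML, 2019.
\bibitem[GLPW16]{GLPW16} M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 45(5), 2016.
\bibitem[MM17]{MM17} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. NIPS, 2017. arXiv:1605.07583.
\bibitem[MR22]{MR22} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math., 360, 2022.
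\bibitem[MW17]{MW17} C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS, 2017. arXiv:1704.03371.
\bibitem[RCCR18]{RCCR18} A. Rudi, D. Calandriello, L. Carratino and L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS, 2018.
\bibitem[Tro15]{Tro15} J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 8, 2015.
\bibitem[WS01]{WS01} C. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. NIPS 13, 2001.
\bibitem[WZ13]{WZ13} S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling. JMLR, 14, 2013.
\end{thebibliography}

\appendix

\section{Sampling bounds}\label{app:sampling}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We use the intrinsic dimension Bernstein inequality \cite[Theorem 7.3.1]{Tro15}. Let $Y$ be a sum of independent, centered, symmetric matrices of norm at most $b$, with $\E Y^2\preceq Z$. For $u\ge\|Z\|_2^{1/2}+b/3$,
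\[
\Pr[\|Y\|_2\ge u]\le8\frac{\tr Z}{\|Z\|_2}\exp\Big(\frac{-u^2/2}{\|Z\|_2+bu/3}\Big).
\]
Discard the zero columns of $M$ and let $v_j=(MM^T+I)^{-1/2}m_j$. It suffices to show that $Y=\sum_j(N_j/p_j-1)v_jv_j^T$ has norm at most $1/2$.

First replace each $N_j$ by a sum of $r$ independent Bernoulli variables with mean $p_j/r$. Each centered summand has norm at most $1/\beta$. Also $\E Y^2\preceq V/\beta$, where $V=\sum_jv_jv_j^T\preceq I$ has trace at most $k$. Raise the top eigenvalue of $V$ to $1$ and divide by $\beta$ to obtain $Z$. With $u=1/2$, the failure probability is at most $8(k+1)e^{-3\beta/28}\le\delta$. As $r\to\infty$ the counts converge in total variation to the Poisson counts.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Apply Lemma \ref{lem:sample} to $\sqrt2\,Q^T$. With probability $1-\eta$ we have $2Q^TSS^TQ+I\succeq\frac32I$. Then $S^TQ$ has full column rank and $\|(S^TQ)^+\|_2\le2$. With $M_\perp=(I-QQ^T)M$,
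\[
\|M-\Fit(M,Q)\|_F^2=\|M_\perp\|_F^2+\|(S^TQ)^+S^TM_\perp\|_F^2\le\|M_\perp\|_F^2+4\|S^TM_\perp\|_F^2.
\]
By Markov's inequality, $\|S^TM_\perp\|_F^2\le\|M_\perp\|_F^2/\eta$ with probability $1-\eta$.
\end{proof}

\section{Application to kernel ridge regression}

For a fixed design with signal $z$ and noise variance $\xi^2$, kernel ridge regression has risk
\[
\mathcal R(K)=\lambda^2\|(K+\lambda I)^{-1}z\|_2^2+\xi^2\tr(K^2(K+\lambda I)^{-2}).
\]
The variance term is exactly $\xi^2d_2$. The risk argument of \cite{AM15,MM17} carries over to our two-sided guarantee, so the number of landmarks is governed by that variance.

\begin{corollary}
For $\epsilon\in(0,1)$, run Algorithm \ref{alg:main} with error $\epsilon\lambda$. With probability $1-\delta$ it returns $O(1+\min\{d_2/\epsilon^2,\deff/\epsilon\})$ landmarks, and $\mathcal R(\tilde K)\le(1+\epsilon)^2\mathcal R(K)$.
\end{corollary}
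\begin{proof}
The size bound follows from $\frac{\sigma}{\sigma+\epsilon\lambda}\le\min\{1,\frac1\epsilon\cdot\frac\sigma{\sigma+\lambda}\}$. For the bias,
\[
(\tilde K+\lambda I)^{-1}z=\big(I+(\tilde K+\lambda I)^{-1}(K-\tilde K)\big)(K+\lambda I)^{-1}z,
\]
and the first factor on the right has norm at most $1+\epsilon$ because $\tilde K$ is PSD. The variance does not increase, since $\sigma_i(\tilde K)\le\sigma_i(K)$ for all $i$.
\end{proof}

\end{document}
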